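\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\wt}{\operatorname{wt}_R}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{Divisibility of the generalized rank weight distribution\\ and a Singleton bound for codes of any length}
\author{Claude}
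\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\FF_{q^m}$-linear $[n,k]$ codes, with no assumption relating $n$ and $m$. First, we give explicit integers $S_r$, depending only on $n,k,m$ and $r$, such that the number of $r$-dimensional subcodes of rank weight $S_r+j$ is always divisible by $q^j$. Then, we deduce that the $r$-th generalized rank weight is at most $S_r$. When $mk(n-k)\geq n^2$, it is therefore at most $\lfloor rm(n-k)/n\rfloor+1$. Finally, we prove that the codes which attain $S_r$ for every $r$ have a generalized rank weight distribution determined by their parameters. Such codes exist for every $q$ if $n\leq m$, if $m\leq 4$, or if $mk(n-k)<n^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Once a linear code is endowed with a weight, one can count its words of each weight and ask which constraints these numbers obey. The best known constraints are linear. In the Hamming metric they are the MacWilliams identities. In the rank metric they are due to Delsarte \cite{Delsarte}, and they determine the weight distribution of a maximum rank distance (MRD) code \cite{Delsarte,Gabidulin}.

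The generalized rank weights (GRW) $M_r(\Cc)$ of an $[n,k]$ code $\Cc\subset\FF_{q^m}^n$ measure subcodes instead of words \cite{KMU}. The numbers $A^r_w(\Cc)$ of subcodes of dimension $r$ and weight $w$ were studied by Jurrius and Pellikaan \cite{JP} and by Gluesing-Luerssen and Jany \cite{GJ}. Working under the assumption $n\leq m$, Molina \cite{Molina} gave a MacWilliams identity for them and computed them for MRD codes. For a $[4,3]$ Gabidulin code over $\FF_{3^4}$, he finds \cite[Example 5.4]{Molina}
\[
(A^1_2,A^1_3,A^1_4)=(130,\,2760,\,3753),\qquad (A^2_3,A^2_4)=(40,\,6603).
\]
In each list, the first entry is congruent to $1$ modulo $q=3$ and the others are multiples of $q$. This suggests a question in the spirit of the theorems of Chevalley--Warning and Ax--Katz: \emph{from which weight onwards is the GRW distribution of every code divisible by $q$?}

The total number of $r$-dimensional subcodes is $1$ modulo $q$, so any answer is also an upper bound on $M_r$. For $n\leq m$ the answer is easy, and it is the generalized Singleton bound $n-k+r$ (Remark \ref{rem:short}). For $n>m$ the right analogue of this bound has to be found too. The standard estimate, due to Mart\'inez-Pe\~nas \cite{MP} (see \cite[Proposition 2.9]{MNT}), is
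\begin{equation}\label{eq:old}
M_r(\Cc)\leq\min\Big\{n-k+r,\ mr,\ \tfrac{m}{n}(n-k)+m(r-1)+1\Big\}.
\end{equation}
Bounds on $M_r$ can also be read as bounds on evasive subspaces \cite{MNT}. The bound of Bartoli, Csajb\'ok, Marino and Trombetti \cite[Corollary 4.9]{BCMT} concerns intersections of dimension less than $m$, and this is the range in which the recent construction of Giannoni \cite{Giannoni} is shown there to be optimal. Moreover, long MRD codes with equal parameters can have different generalized weights \cite{BMN,BMNV}, so Molina's theorem does not extend to them. Table \ref{table} sums up the situation.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & $r=1$ & any $r$, $n\leq m$ & any $r$, $n>m$\\
\hline
Singleton-type bound & \cite{Delsarte} & \cite{KMU} & \cite{MP,BCMT}, Theorem \ref{thm:main}\\
\hline
Distribution in the case of equality & \cite{Delsarte} (MRD codes) & \cite{Molina} & Theorem \ref{thm:rigid}\\
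\hline
\end{tabular}
\caption{Bounds and distributions for the generalized rank weights}
\label{table}
\end{table}

In this paper we define a threshold $S_r$ for all parameters and prove that $q^j$ divides $A^r_{S_r+j}(\Cc)$ for every code. Hence $M_r(\Cc)\leq S_r$. If $mk(n-k)\geq n^2$ and $r<k$, the threshold is
\[
S_r=1+\left\lfloor\min\Big\{\frac{m(n-k)}{n}\,r,\ \ n-\frac{mk}{mk-n}\,(k-r)\Big\}\right\rfloor .
\]
For instance, every $[100,50]$ code over $\FF_{q^5}$ has $M_{20}\leq 51$, whereas \eqref{eq:old} gives $70$. The threshold is best possible for all $q$ and $r$ if $n\leq m$, if $m\leq4$, or if $mk(n-k)<n^2$. For the other parameters we prove this only in some cases.

Our method owes much to two other subjects. We view a matrix over $\FF_{q^m}$ as a representation of a species, in the sense of Dlab and Ringel \cite{DR}. The moments of the GRW distribution then count subrepresentations, as in Rupel's quantum cluster characters \cite{Rupel}. Up to normalization, the linear conditions of Definition \ref{def:adm} are the divisibility conditions of Lee, Li, Rupel and Zelevinsky \cite[(2.1)]{LLRZ}. The two lines in the formula above bound the support of their quantum greedy elements \cite[Definition 3.1]{LLRZ}. The new step is arithmetic: we show that inside this region the moments of \emph{every} code are congruent to $1$ modulo $q$. The proofs do not rely on either theory.

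Section \ref{sec:def} contains the definitions, including that of $S_r$. In Section \ref{sec:ss}, we build a family of auxiliary matrices. We use them in Section \ref{sec:div} to prove the divisibility theorem and the bound. Section \ref{sec:opt} deals with the codes attaining the bound.

\section{Definitions}\label{sec:def}

We write $Q=q^m$, $\KK=\FF_q$ and $\LL=\FF_Q$, and $p$ is the characteristic. An $[n,k]$ code is a $k$-dimensional $\LL$-subspace of $\LL^n$, with $1\leq k\leq n$.

\subsection{Generalized rank weight distribution}

The weight of an $\LL$-subspace $\Dc\subset\LL^n$ is the dimension of its rank support, that is,
\[
\wt(\Dc)=n-\dim_\KK\{u\in\KK^n\mid c\cdot u=0\text{ for all }c\in\Dc\}.
\]
It lies between $\dim\Dc$ and $m\dim\Dc$. We let $A^r_w(\Cc)$ be the number of $r$-dimensional subcodes of $\Cc$ of weight $w$. The $r$-th generalized rank weight $M_r(\Cc)$ is the least $w$ such that $A^r_w(\Cc)\neq0$.

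\subsection{The threshold}

Put $\lambda=n/k$, and consider the mutually inverse maps
\[
\varphi(\nu)=m\Big(1-\frac1\nu\Big),\qquad \psi(\nu)=\frac{m}{m-\nu},
\]
with $\varphi(\infty)=m$. We call the parameters \emph{inner} if $mk(n-k)\geq n^2$, that is, if $\lambda\leq\varphi(\lambda)$. Otherwise we call them \emph{outer}. Inner parameters satisfy $m\geq4$ and
\begin{equation}\label{eq:inner}
1<\psi(\lambda)\leq\lambda\leq\varphi(\lambda)<m-1 .
\end{equation}

For outer parameters we need the two sequences $(\psi^i(1))_{i\geq0}$ and $(\varphi^i(m))_{i\geq0}$, namely
\begin{equation}\label{eq:seq}
1,\ \frac{m}{m-1},\ \frac{m-1}{m-2},\ \dots\qquad\text{and}\qquad m,\ m-1,\ \frac{m(m-2)}{m-1},\ \dots,
\end{equation}
which we stop if they leave $[1,m]$. For $m=2$ they run through $1,2$, and for $m=3$ through $1,\frac32,2,3$. For $m\geq4$ they converge monotonically to the smaller and to the larger fixed point of $\varphi$, respectively. So if the parameters are outer and $k<n<mk$, one of the sequences has two consecutive terms $\lambda^-,\lambda^+$ such that
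\[
\lambda^-\leq\lambda<\lambda^+,\qquad \lambda^-=\varphi(\lambda^+).
\]
For inner parameters we put $\lambda^-=\lambda^+=\lambda$.

\begin{definition}\label{def:S}
Let $1\leq r\leq k$. We put $S_r=r$ if $n=k$, and $S_r=mr$ if $n\geq mk$. If $k<n<mk$, we put $S_k=n$ and, for $r<k$,
\[
S_r=\begin{cases}
1+\big\lfloor\min\{\varphi(\lambda)\,r,\ n-\psi(\lambda)(k-r)\}\big\rfloor&\text{for inner parameters,}\\[3pt]
\big\lceil\max\{\lambda^-r,\ n-\lambda^+(k-r)\}\big\rceil&\text{for outer parameters.}
\end{cases}
\]
\end{definition}

One checks at once that $S_r\leq\min\{n-k+r,\,mr\}$.

If $n=k$ or $n\geq mk$, no $r$-dimensional subcode has weight above $S_r$. Moreover, all have weight exactly $S_r$ if $\Cc=\LL^n$, or if the columns of a generator matrix span $\LL^k$ over $\KK$. Our theorems are therefore trivial in these two cases, and \textbf{we assume $k<n<mk$ in all auxiliary statements and proofs}.

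\subsection{Subpairs and Gaussian binomial coefficients}

We use the usual Gaussian coefficients and the $q$-binomial theorem: for $N\geq0$,
\[
\pi_N(X):=\prod_{i=0}^{N-1}(1+q^iX)=\sum_tq^{\binom t2}\gb Nt_qX^t,\qquad
\Pi_N(Y):=\prod_{i=0}^{N-1}(1+Q^iY)=\sum_rQ^{\binom r2}\gb Nr_QY^r .
\]
For $N<0$ we put $\pi_N=\Pi_N=1$.

\begin{definition}
A matrix $G$ over $\LL$ has \emph{type} $(n',k')$ if it has $n'\geq0$ columns and $k'\geq0$ rows. Its rank is arbitrary. A \emph{subpair} of $G$ consists of a $\KK$-subspace $U\subset\KK^{n'}$ and an $\LL$-subspace $V\subset\LL^{k'}$ such that $GU\subset V$. The type of the subpair is $(\dim_\KK U,\dim_\LL V)$. We let $B^r_t(G)$ be the number of subpairs of type $(t,k'-r)$.
\end{definition}

The numbers $B^0_t(G)$ and $B^r_0(G)$ depend only on the type of $G$.

Suppose that $G$ generates an $[n,k]$ code $\Cc$. The subspaces $V$ of codimension $r$ correspond to the $r$-dimensional subcodes $\{xG\mid xV=0\}$, and the weight of this subcode is $n-\dim_\KK\{u\in\KK^n\mid Gu\in V\}$. Thus the $B^r_t(G)$ are the moments used in \cite{JP,Molina}. By Gaussian inversion \cite[Lemma 4.5 and Proposition 4.6]{Molina}, which holds for any $n$ and $m$,
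\begin{equation}\label{eq:inv}
B^r_t(G)=\sum_{w}\gb{n-w}{t}_qA^r_w(\Cc),\qquad
A^r_w(\Cc)=\sum_{i=0}^w(-1)^iq^{\binom i2}\gb{n-w+i}{i}_qB^r_{n-w+i}(G).
\end{equation}
The zero matrix of type $(n,k)$ has $B^r_t(0)=\gb nt_q\gb kr_Q$. These are the moments of a distribution concentrated at $w=0$. So for $w\geq1$ we may replace $B(G)$ by $B(G)-B(0)$ in the second formula.

\section{Semistable matrices}\label{sec:ss}

\begin{notation}
The \emph{slope} of a nonzero vector $x=(x_1,x_2)\in\NN^2$, or of a matrix of type $x$, is $\sigma(x)=x_1/x_2\in[0,\infty]$. A pair $(x,y)$ is \emph{unimodular} if $y_1x_2-y_2x_1=1$. A matrix of type $x$ is \emph{semistable} if all its nonzero subpairs have slope at most $\sigma(x)$.
\end{notation}

We shall use the following observation repeatedly. Given a subpair of $\left(\begin{smallmatrix}G_1&H\\0&G_2\end{smallmatrix}\right)$, intersection with the first summands gives a subpair of $G_1$, and projection to the second summands gives a subpair of $G_2$. Their types add up to the type of the given subpair.

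The next lemma adapts a standard construction of stable objects from Farey neighbours.

\begin{lemma}\label{lem:farey}
Let $(x,y)$ be a unimodular pair with $\sigma(x)<\varphi(\sigma(y))$. If there are semistable matrices $G_x,G_y$ of types $x,y$, then there is a semistable matrix of type $x+y$.
\end{lemma}

\begin{proof}
The hypothesis says that $x_1y_1+mx_2y_2<mx_2y_1$. Counting dimensions over $\KK$, we find $H\in\LL^{x_2\times y_1}$ which is not of the form $R'G_y-G_xR$ with $R\in\KK^{x_1\times y_1}$ and $R'\in\LL^{x_2\times y_2}$. Put $G=\left(\begin{smallmatrix}G_x&H\\0&G_y\end{smallmatrix}\right)$.

Let $\Delta:\mathbb Z^2\to\mathbb Z$ be the linear form with $\Delta(x)=-1$ and $\Delta(y)=1$. A nonzero vector of $\NN^2$ has slope above $\sigma(x+y)$ exactly when $\Delta$ is positive on it. Take a subpair of $G$, and let $u$ and $v$ be the types of the induced subpairs of $G_x$ and $G_y$.

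If $u\neq0$, then $\sigma(u)\leq\sigma(x)$, so $\Delta(u)\leq-1$. Write $v=\gamma x+\delta y$. Semistability of $G_y$ gives $\gamma\geq0$. If $\Delta(v)>0$, then $\delta\geq1$, so $v\geq y$ coordinatewise and therefore $v=y$. Hence $\Delta(u+v)>0$ forces $u=0$ and $v=y$. In that case the subpair consists of the graphs of two matrices $R,R'$ with $G_xR+H=R'G_y$, which is impossible.
\end{proof}

\begin{proposition}\label{prop:blocks}
There is a finite set $\Sigma\subset[0,\infty]$ containing $0,\lambda^-,\lambda^+,\infty$, with no element strictly between $\lambda^-$ and $\lambda^+$, and with the following property. For each $d'=(n',k')\in\NN^2$ there is a block diagonal matrix $G(d')$ of type $d'$ whose blocks are semistable, and whose block slopes are all among two consecutive elements of $\Sigma$.
\end{proposition}

In particular, let $\nu\in\{\lambda^-,\lambda^+\}$. All blocks have slope at least $\nu$ if $n'\geq\nu k'$, and all have slope at most $\nu$ if $n'\leq\nu k'$.

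\begin{proof}
We first check that, for outer parameters, $\lambda^-$ and $\lambda^+$ are the slopes of a unimodular pair. The linear maps $T(x)=(mx_2,mx_2-x_1)$ and $T'(x)=(mx_1-mx_2,x_1)$ have determinant $m$, and they act on slopes as $\psi$ and $\varphi$. Apply $T$ and $T/m$ alternately to $(1,1)$, and apply $T'/m$ and $T'$ alternately to $(m,1)$. The resulting vectors have the slopes \eqref{eq:seq}. They are integral, because $T/m$ and $T'/m$ are only applied when $m$ divides $x_1$. The determinant of two consecutive vectors is constant along each sequence, and it equals $\pm1$ at the start.

Now start from $x=(0,1)$ and $y=(1,0)$, which are the types of two empty semistable matrices. Repeatedly replace $x$ or $y$ by $x+y$, keeping $\sigma(x)\leq\lambda^-\leq\lambda^+\leq\sigma(y)$. This is a descent in the Stern--Brocot tree, which contains every positive rational number and every unimodular pair of $\NN^2$.

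For inner parameters, we stop once a vector of slope $\lambda$ has been created. Before each step we have $\sigma(x)<\lambda\leq\varphi(\lambda)<\varphi(\sigma(y))$. For outer parameters, we stop when $(\sigma(x),\sigma(y))=(\lambda^-,\lambda^+)$. Before each step we have $\sigma(x)\leq\lambda^-=\varphi(\lambda^+)\leq\varphi(\sigma(y))$, with at least one strict inequality.

By Lemma \ref{lem:farey}, every vector met is the type of a semistable matrix. Let $\Sigma$ be the set of their slopes. Two of these vectors with consecutive slopes form a unimodular pair. So each $d'$ is a nonnegative integer combination of two consecutive vectors, and we take the corresponding direct sum.
\end{proof}

\begin{lemma}\label{lem:max}
Let $0<\mu<\infty$. Among the subpairs of $G(d')$, with types denoted $(t,s)$, the one formed by the blocks of slope at least $\mu$ maximizes $t-\mu s$. It contains every other maximizer.
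\end{lemma}

\begin{proof}
In a semistable block of slope at least $\mu$, the whole block maximizes $t-\mu s$. In a semistable block of slope less than $\mu$, every nonzero subpair has $t-\mu s<0$. By additivity of types, the stated subpair is a maximizer, and every maximizer projects to zero in the sum of the remaining blocks.
\end{proof}

\section{Divisibility of the Generalized Rank Weight distribution}\label{sec:div}

The plan is to span a space containing $B(G)-B(0)$ by integer arrays which have the required divisibility and which remain independent modulo $p$.

\begin{definition}\label{def:adm}
To a finitely supported array $B=(B^r_t)_{t,r\geq0}$ of rational numbers we attach the polynomial
\[
P_B(X,Y)=\sum_{t,r}q^{\binom t2}Q^{\binom r2}B^r_t\,X^tY^r .
\]
We call $B$ and $P_B$ \emph{$(n,k)$-admissible} if, for all $r$ and $t$, the coefficient of $Y^r$ is divisible by $\pi_{n-mr}(X)$ and the coefficient of $X^t$ is divisible by $\Pi_{k-t}(Y)$. We denote by $\mathcal A$ the space of $(n,k)$-admissible arrays which vanish whenever $t=0$ or $r=0$.
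\end{definition}

\begin{lemma}\label{lem:adm}
If $G$ has type $(n',k')$, then $B(G)$ is $(n',k')$-admissible. In particular, $B(G)-B(G')\in\mathcal A$ for any two matrices $G,G'$ of type $(n,k)$.
\end{lemma}

\begin{proof}
Fix $V$ of codimension $r$. The space $\{u\in\KK^{n'}\mid Gu\in V\}$ has dimension $N\geq n'-mr$, and its subspaces contribute $Q^{\binom r2}Y^r\pi_N(X)$ to $P_{B(G)}$. Next, fix $U$ of dimension $t$. The $\LL$-span of $GU$ has codimension $N\geq k'-t$, and the subspaces containing it contribute $q^{\binom t2}X^t\Pi_N(Y)$.
\end{proof}

\begin{notation}
For integers $a,b\geq1$, we put
\[
\mu=\frac{mb}{a},\qquad d'=(n',k')=\big(\max\{n-mb,0\},\ \max\{k-a,0\}\big),\qquad P_{a,b}=X^aY^bP_{B(G(d'))}.
\]
\end{notation}

The next argument is the familiar one for standard monomials in cluster algebras \cite{BZ}.

\begin{lemma}\label{lem:span}
The arrays of the polynomials $P_{a,b}$, for $a,b\geq1$, span $\mathcal A$ over $\mathbb Q$.
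\end{lemma}

\begin{proof}
They lie in $\mathcal A$ by Lemma \ref{lem:adm}. Let $B\in\mathcal A$. Each $P_{a,b}$ is $X^aY^b$ times a polynomial with constant term $1$. So, working by increasing $a+b$, we can subtract multiples of the $P_{a,b}$ from $P_B$ until no monomial $X^aY^b$ with $a<k$ and $mb<n$ remains.

For $mb<n$, the coefficient of $Y^b$ is now a multiple of $X^k\pi_{n-mb}(X)$. We remove it using the polynomials $P_{a,b}=X^aY^b\pi_{n-mb}(X)$ with $a\geq k$. In the same way, for $a<k$, we remove the coefficient of $X^a$ using the polynomials $P_{a,b}=X^aY^b\Pi_{k-a}(Y)$ with $mb\geq n$. The remaining monomials have $a\geq k$ and $mb\geq n$, and for these $P_{a,b}=X^aY^b$.
\end{proof}

We now normalize these arrays. Let $(t_0,s_0)$ be the type of the subpair of $G(d')$ given by Lemma \ref{lem:max}. For any subpair of $G(d')$, of type $(t',s')$, we write
\[
w'=n'-t',\quad r'=k'-s',\qquad t=a+t',\quad r=b+r',\qquad w=n-t,\quad s=k-r,
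\]
and
\[
e=a\big[(t_0-\mu s_0)-(t'-\mu s')\big]\in\NN .
\]
Since $\binom{a+t'}{2}=\binom a2+at'+\binom{t'}2$, the array of $P_{a,b}$ is a constant multiple of $q^{-at'-mbr'}B^{r'}_{t'}(G(d'))$. It is thus proportional to the integer array $E^{a,b}$ whose nonzero entries are
\[
(E^{a,b})^r_t=q^{e}\,B^{r'}_{t'}(G(d')).
\]
Comparing $(t_0,s_0)$ with the zero subpair and with the full subpair, and using $e\geq e/a$, we get
\begin{equation}\label{eq:e}
e\geq\mu s'-t',\qquad e\geq w'-\mu r'.
\end{equation}
We also have $w\leq mb-a+w'$ and $s\leq a-b+s'$. Therefore
\begin{align}
w-\varphi(\nu)r&\leq\frac{a(\mu-\nu)}{\nu}+w'-\varphi(\nu)r'&&(\nu>0),\label{eq:1}\\
\psi(\nu)s-t&\leq\frac{a(\nu-\mu)}{m-\nu}+\psi(\nu)s'-t'&&(0<\nu<m).\label{eq:2}
\end{align}
Equality holds in \eqref{eq:1} if $mb\leq n$, and in \eqref{eq:2} if $a\leq k$.

\begin{lemma}\label{lem:val}
With this notation, if $r<k$, then $e\geq w-S_r+1$.
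\end{lemma}

\begin{proof}
\emph{Inner parameters.} We must show that $e$ is at least as large as both of the numbers
\[
F_1=w-\varphi(\lambda)r=k-t-\varphi(\lambda)\Big(r-\frac nm\Big),\qquad
F_2=\psi(\lambda)s-t=k-t-\psi(\lambda)\Big(r-\frac nm\Big).
\]
We use \eqref{eq:1} and \eqref{eq:2} with $\nu=\lambda$, together with \eqref{eq:inner}.

Suppose first that $a\leq k$ and $mb\leq n$. Then $(w'-\lambda r')-(\lambda s'-t')=a(\lambda-\mu)$. If $\mu\leq\lambda$, we obtain
\[
F_1\leq w'-\lambda r',\qquad F_2\leq a(\lambda-\mu)+\lambda s'-t'=w'-\lambda r',
\]
and $w'-\lambda r'\leq e$ by \eqref{eq:e}. If $\mu\geq\lambda$, we obtain
\[
F_2\leq\lambda s'-t',\qquad F_1\leq a(\mu-\lambda)+w'-\lambda r'=\lambda s'-t',
\]
and $\lambda s'-t'\leq e$ by \eqref{eq:e}. Three cases remain.
\begin{itemize}
\item If $a\geq k$ and $mb\geq n$, then $t\geq k$ and $r\geq n/m$, so $F_1,F_2\leq0$.
\item If $a>k$ and $mb<n$, then $r'=0$, $r<n/m$ and $\mu<\lambda$. So $F_2\leq F_1\leq w'\leq e$.
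\item If $a<k$ and $mb>n$, then $r>n/m$ and $\mu>\lambda$. So $F_1\leq F_2\leq\mu s'-t'\leq e$.
\end{itemize}

\emph{Outer parameters.} We must show that $e$ is strictly larger than at least one of
\[
\xi=w-\lambda^-r,\qquad \eta=\lambda^+s-t.
\]
We use \eqref{eq:1} with $\nu=\lambda^+$ and \eqref{eq:2} with $\nu=\lambda^-$. If $\mu\leq\lambda^-$, then $\xi<w'-\mu r'\leq e$. If $\mu\geq\lambda^+$, then $\eta<\mu s'-t'\leq e$.

Let $\lambda^-<\mu<\lambda^+$. Then $\xi<\xi':=w'-\lambda^-r'$ and $\eta<\eta':=\lambda^+s'-t'$. If $n'\leq\lambda^-k'$, then $\xi'\leq\lambda^-s'-t'\leq e$. If $n'\geq\lambda^+k'$, then $\eta'\leq w'-\lambda^+r'\leq e$. Otherwise all blocks of $G(d')$ have slope $\lambda^-$ or $\lambda^+$, and those of slope $\lambda^+$ have total type $(t_0,s_0)$. The affine function $\nu\mapsto(t_0-t')-\nu(s_0-s')$ then takes the values $\xi'$, $e/a$, $\eta'$ at $\lambda^-$, $\mu$, $\lambda^+$. Hence $\min\{\xi',\eta'\}\leq e/a\leq e$.
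\end{proof}

We call the position $(t,r)=(a+t_0,\ b+k'-s_0)$ the \emph{pivot} of $E^{a,b}$.

\begin{lemma}\label{lem:pivot}
The entry of $E^{a,b}$ at its pivot is $1$. Any other entry which is not divisible by $q$ has a larger index $r$. Distinct pairs $(a,b)$ have distinct pivots.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:max}, there is only one subpair of type $(t_0,s_0)$, and any other subpair with $e=0$ has $s'<s_0$. This proves the first two claims.

For the third, note that $n'\geq\lambda k'$ if $\mu\leq\lambda$, and $n'\leq\lambda k'$ if $\mu>\lambda$. We distinguish three kinds of pairs $(a,b)$.
\begin{itemize}
\item[(I)] $\mu\leq\lambda$, and all blocks of $G(d')$ have slope at least $\mu$. The pivot is $(a+n',b)$, and it satisfies $nt\geq mkr$.
\item[(II)] $\mu>\lambda$, and all blocks have slope less than $\mu$. The pivot is $(a,b+k')$, and it satisfies $nt<mkr$.
\item[(III)] All other pairs.
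\end{itemize}
As $n'$ depends only on $b$, and $k'$ only on $a$, the pairs of kinds (I) and (II) have pairwise distinct pivots. For inner parameters, kind (III) does not occur, by Proposition \ref{prop:blocks}. So assume that the parameters are outer.

Put $d=(n,k)$ and $c=(mb,a)$, and consider the independent linear forms $\ell^+(x)=\lambda^+x_2-x_1$ and $\ell^-(x)=x_1-\lambda^-x_2$. We compare pivots through the values of $\xi=\ell^-(w,r)$ and $\eta=\ell^+(t,s)$.

For a pair of kind (III), Proposition \ref{prop:blocks} shows that $\lambda^-<\mu\leq\lambda^+$, that $d'\neq0$, and that all blocks have slope $\lambda^-$ or $\lambda^+$. Thus $d'=d-c$, and \eqref{eq:1} and \eqref{eq:2} are equalities. At the pivot we get
\begin{equation}\label{eq:III}
\xi=-\frac{\ell^+(c)}{\lambda^+},\qquad \eta=-\frac{\ell^-(c)}{m-\lambda^-},\qquad\text{where}\quad 0\leq\ell^+(c)\leq\ell^+(d),\quad 0<\ell^-(c)\leq\ell^-(d).
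\end{equation}
So the pairs of kind (III) have distinct pivots. Suppose now that $c$, of kind (I) or (II), has the same pivot as $\bar c$, of kind (III). We derive a contradiction in each of three cases.

\emph{Kind (I) with $mb\leq n$.} Here $(w,r)=(mb-a,b)$ and $(t,s)=(a,a-b)+(d-c)$, so
\[
\xi=-\frac{\ell^+(c)}{\lambda^+},\qquad \eta=-\frac{\ell^-(c)}{m-\lambda^-}+\ell^+(d-c).
\]
Comparing $\xi$ with \eqref{eq:III} gives $\ell^+(c)=\ell^+(\bar c)$, hence $\ell^+(d-c)\geq0$. Comparing $\eta$ then gives $\ell^-(c)\geq\ell^-(\bar c)>0$, that is, $\mu>\lambda^-$. So all blocks have slope at least $\lambda^+$, and $\ell^+(d-c)\leq\ell^+(d')\leq0$. Therefore $\ell^+(d-c)=0$, and $c=\bar c$.

\emph{Kind (II) with $a\leq k$.} Here $(t,s)=(a,a-b)$ and $(w,r)=(mb-a,b)+(d-c)$, so
\[
\xi=-\frac{\ell^+(c)}{\lambda^+}+\ell^-(d-c),\qquad \eta=-\frac{\ell^-(c)}{m-\lambda^-}.
\]
We get $\ell^-(c)=\ell^-(\bar c)$, hence $\ell^-(d-c)\geq0$. Then $\ell^+(c)\geq\ell^+(\bar c)\geq0$, that is, $\mu\leq\lambda^+$. So all blocks have slope at most $\lambda^-$, and $\ell^-(d-c)\leq\ell^-(d')\leq0$. Again $c=\bar c$.

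\emph{The remaining case.} Here $a>k$ and $mb>n$, and the pivot is $(a,b)$. Then $\xi<n-k-\lambda^-n/m=-\ell^+(d)/\lambda^+$, which contradicts \eqref{eq:III}.
\end{proof}

\begin{proposition}\label{prop:formal}
Let $B\in\mathcal A$ have integer entries. If $1\leq r<k$ and $t\leq n-S_r$, then $q^{\,n-t-S_r+1}$ divides $B^r_t$.
\end{proposition}

\begin{proof}
We may assume $B\neq0$. By Lemma \ref{lem:span}, $B$ is a finite sum $\sum\kappa_{a,b}E^{a,b}$ with rational coefficients. Among the coefficients of least $p$-adic valuation, choose one whose pivot has the least index $r$. By Lemma \ref{lem:pivot}, every other term of the sum has strictly larger valuation at this pivot. So the least valuation is that of an entry of $B$, and it is nonnegative. Thus no $\kappa_{a,b}$ has $p$ in its denominator, and Lemma \ref{lem:val} gives the result.
\end{proof}

We are ready to prove the main theorem.

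\begin{theorem}\label{thm:main}
Let $\Cc$ be an $[n,k]$ code over $\FF_{q^m}$, and let $1\leq r\leq k$. Then $q^j$ divides $A^r_{S_r+j}(\Cc)$ for every $j\geq0$. Consequently,
\[
\sum_{w\leq S_r}A^r_w(\Cc)\equiv1\pmod q\qquad\text{and}\qquad M_r(\Cc)\leq S_r .
\]
\end{theorem}

\begin{proof}
For the first claim we may assume that $j\geq1$ and $w=S_r+j\leq n$, so that $r<k$. Let $G$ generate $\Cc$, and use the array $B(G)-B(0)\in\mathcal A$ in the second formula of \eqref{eq:inv}. By Proposition \ref{prop:formal}, the term of index $i$ is divisible by $q$ to the power $\binom i2+\max\{j-i+1,0\}$. This exponent is at least $j$, because $\binom i2\geq i-1$.

The other claims follow from $\sum_wA^r_w(\Cc)=\gb kr_Q\equiv1\pmod q$.
\end{proof}

\begin{remark}\label{rem:short}
Let $n\leq m$. Gabidulin codes have $M_r=n-k+r$, so $S_r=n-k+r$. In this case there is a direct proof, which gives a better exponent. The difference $B^r_t(G)-B^r_t(0)$ is a sum of terms $\gb Nr_Q-\gb kr_Q$ with $k-t\leq N\leq k$. For $t\leq k-r$, each term is divisible by $Q^{k-t-r+1}$. Then \eqref{eq:inv} shows that $q^{j(j+1)/2}$ divides $A^r_{n-k+r+j}(\Cc)$. In the example of the introduction, $3753=3^3\cdot139$.
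\end{remark}

The bound has a geometric form. An $\FF_q$-subspace of $\LL^k$ is \emph{$(h,t-1)$-evasive} if it meets every $h$-dimensional $\LL$-subspace in dimension less than $t$.

\begin{corollary}
Let $1\leq h<k$ and $t^2\leq mh(t-h)$. An $(h,t-1)$-evasive subspace which spans $\LL^k$ over $\LL$ has dimension $n\leq mk(t-h)/t$.
\end{corollary}

\begin{proof}
Put $\nu=t/h$, so that $1<\nu\leq\varphi(\nu)<m$. Since $t<mh$, we have $n<mk$. Take a basis of the subspace as the columns of a generator matrix. The resulting code has $M_{k-h}>n-t$.

Suppose that $\lambda>\varphi(\nu)$. Then $\psi(\lambda)h>t$ and $\lambda h>t$. For inner parameters, the first inequality gives $S_{k-h}\leq n-t$. For outer parameters, the second gives $S_{k-h}\leq\lceil\lambda(k-h)\rceil\leq n-t$. Both contradict Theorem \ref{thm:main}.
\end{proof}

This is the inequality of \cite[Corollary 4.9]{BCMT}, which assumes $t\leq m$. It shows that the subspaces of \cite[Theorem 1.1]{Giannoni} also have maximum dimension for $t>m$, provided that $t^2\leq mh(t-h)$.

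\section{On the Generalized Rank Weight distribution of optimal codes}\label{sec:opt}

We call an $[n,k]$ code \emph{optimal} if $M_r(\Cc)=S_r$ for all $1\leq r\leq k$. For $n\leq m$, the optimal codes are the MRD codes. So the next result extends to all lengths the fact \cite[Theorem 5.2]{Molina} that their distribution is determined by their parameters.

\begin{theorem}\label{thm:rigid}
The GRW distribution of an $[n,k]$ code over $\FF_{q^m}$ is determined by $q,m,n,k$ and the numbers $A^r_w(\Cc)$ with $1\leq r\leq k$ and $w<S_r$. In particular, all optimal codes with the same parameters have the same GRW distribution.
\end{theorem}

\begin{proof}
Let $G,G'$ generate two codes for which these numbers agree, and put $B=B(G)-B(G')\in\mathcal A$. By \eqref{eq:inv}, the entry $B^r_t$ vanishes unless $1\leq r<k$ and $t\leq n-S_r$. By Proposition \ref{prop:formal}, $B/q$ is again an integer array in $\mathcal A$, with the same support. Repeating the argument, we see that $B$ is divisible by every power of $q$. So $B=0$.
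\end{proof}

\begin{remark}\label{rem:rec}
For inner parameters, this uniqueness is essentially that of the quantum greedy elements \cite[Proposition 3.7]{LLRZ}, and their recursion \cite[(1.5)]{LLRZ} computes the moments of an optimal code. In our notation, $B^r_t=0$ if $t\geq k$ and $mr\geq n$, and for $t,r\geq1$ we have
\begin{align*}
\sum_{i=0}^t(-1)^iq^{\binom{t-i}2}\gb{n-mr+i-1}{i}_qB^r_{t-i}&=0&&\text{if } mr<n\text{ and }nt\geq mkr,\\
\sum_{i=0}^r(-1)^iQ^{\binom{r-i}2}\gb{k-t+i-1}{i}_QB^{r-i}_{t}&=0&&\text{if } t<k\text{ and }nt\leq mkr.
\end{align*}
Indeed, these sums are coefficients of the two quotients in Definition \ref{def:adm}. By optimality, the quotients have degrees less than $mkr/n$ and $nt/(mk)$, respectively.
\end{remark}

We turn to existence. If some code has $M_r=S_r$, then $q$ does not divide its number $A^r_{S_r}$, and $S_r$ cannot be lowered in any part of Theorem \ref{thm:main}.

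\begin{theorem}\label{thm:exist}
Optimal $[n,k]$ codes over $\FF_{q^m}$ exist in each of the following cases:
\begin{enumerate}
\item $n\leq m$;
\item $mk(n-k)<n^2$;
\item $m\leq4$;
\item $(n,k)=(2m,4)$, with $m\geq4$ and $q>2$.
\end{enumerate}
\end{theorem}

The matrices in item 3 are concrete forms of the simple regular representations of a tame species \cite{DR}; the case $[8,4]$ appears in \cite{BMN} for $q$ an odd power of $2$. The construction in item 4 is a variant of the scattered sequences of \cite{BMNV}.

\begin{proof}
\emph{Item 1.} Take a Gabidulin code.

\emph{Item 2.} Apply Lemma \ref{lem:max} to $G((n,k))$ with $\mu=\lambda^+$ and with $\mu=\lambda^-$. Every subpair, of type $(t,s)$, satisfies $t\leq\lambda^+s$ and $n-t\geq\lambda^-(k-s)$. Taking $t=n$ shows that the matrix has rank $k$. The two inequalities then say that its code has $M_r\geq S_r$ for all $r$.

\emph{Item 3.} By items 1 and 2, only the case $m=4$, $n=2k$, $k\geq3$ remains. Here $S_r=2r+1$ for $r<k$. We need a matrix whose subpairs satisfy $t\leq2s$, with equality only if $U=0$ or $U=\KK^n$.

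Choose $\beta\in\FF_{q^2}\setminus\KK$, and choose $\alpha\in\LL\setminus\FF_{q^2}$ with $\alpha+\alpha^{q^2}=1$. Write $\alpha_i=\alpha^{q^i}$ and $\beta_i=\beta^{q^i}$. Let $T\in\KK^{k\times k}$ be the companion matrix of a primitive polynomial. The square of an eigenvalue $\tau$ of $T$ has order at least $(q^k-1)/2$, so it has degree $k$ over $\KK$. Hence the $k$ values of $\tau^2$ are distinct and lie outside $\FF_{q^2}$. We take $G=(I\mid\alpha I+\beta T)$.

Over an algebraic closure $\Omega$, let $N_i$ be the kernel of $(I\mid\alpha_iI+\beta_iT)$, for $0\leq i\leq3$. The space $\Omega^{2k}$ is the direct sum of the $k$ eigenplanes of $T\oplus T$. Each $N_i$ is the sum of one line in each plane, spanned by $(-z_i,1)$ with $z_i=\alpha_i+\beta_i\tau$. We have
\[
z_0-z_2=\alpha_0-\alpha_2\neq0,\qquad (z_0-z_1)(z_2-z_3)=(\beta_0-\beta_1)^2\tau^2-(\alpha_0-\alpha_1)^2\neq0,
\]
since $(\alpha_0-\alpha_1)^2\in\FF_{q^2}$. Applying the Frobenius map, we see that the four $z_i$ are distinct for every $\tau$. So the $N_i$ are pairwise complementary. Let $p_{ij}$ be the projection onto $N_i$ along $N_j$.

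The algebra generated by the $p_{ij}$ acts irreducibly on each eigenplane, because $p_{01}$ and $p_{23}$ have no common invariant line there. The trace of $p_{02}p_{31}$ on the plane of $\tau$ is
\[
\frac{(z_0-z_1)(z_2-z_3)}{(\alpha_0-\alpha_2)(\alpha_1-\alpha_3)},
\]
which determines $\tau^2$. So the $k$ planes are pairwise non-isomorphic simple modules.

Let $(U,V)$ be a subpair of type $(t,s)$, and let $U_\Omega$ be the span of $U$ over $\Omega$. Then $\dim(U_\Omega\cap N_i)\geq t-s$ for all $i$. Hence $2(t-s)\leq t$, that is, $t\leq2s$. If equality holds, then $U_\Omega$ is stable under all the $p_{ij}$, so it is a sum of eigenplanes. The Frobenius map preserves $U_\Omega$ and permutes these planes transitively. Thus $U=0$ or $U=\KK^n$.

\emph{Item 4.} Here $(S_1,\dots,S_4)=(m-1,\,2m-3,\,2m-1,\,2m)$. Choose $\beta\in\LL^*$ such that $-\beta$ does not have norm $1$ over $\KK$. Choose $\gamma\in\LL$ different from the at most $Q-1$ values $\beta y-y^{-q^2}$ with $y\in\LL^*$. For $x\in\LL^2$, with powers taken coordinatewise, put
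\[
\Phi(x)=Ax^{q^2},\qquad A=\begin{pmatrix}0&\beta\\1&\gamma\end{pmatrix}.
\]
By the choice of $\gamma$, the vectors $x$ and $\Phi(x)$ are independent over $\LL$ for all $x\neq0$. Let the columns of $G$ form a $\KK$-basis of
\[
W=\{(x+\Phi(x),\,x^q)\mid x\in\LL^2\}\subset\LL^4 .
\]
The codewords correspond to the maps $x\mapsto u(x+\Phi(x))+vx^q$, where $u,v$ are row vectors. So $G$ generates a $[2m,4]$ code with $M_4=2m$.

Suppose that two nonzero vectors of $W$ are proportional over $\LL$. Then they come from $x$ and $cx$ with $(c-c^q)x+(c^{q^2}-c^q)\Phi(x)=0$, so $c\in\KK$. Hence $W$ is scattered and $M_3\geq2m-1$. A scattered subspace of dimension $2m$ in $\LL^4$ meets every hyperplane in dimension at most $m+1$ (\cite{BL}, see \cite[Result 2.3]{BCMT}). So $M_1\geq m-1$.

It remains to show that the common zeros of a two-dimensional subcode form a $\KK$-space of dimension at most $3$. Consider the rank of the map $(u,v)\mapsto u$ on the subcode.
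\begin{itemize}
\item If the rank is $0$, the only common zero is $0$.
\item If the rank is $1$, the word with $u=0$ confines the zeros to a line $\{cx_0\mid c\in\LL\}$. On this line, a word with $u\neq0$ equals $c\,ux_0+c^q\,vx_0^q+c^{q^2}u\Phi(x_0)$. This polynomial in $c$ is nonzero, so it has at most $q^2$ roots.
\item If the rank is $2$, the equations read $x+Rx^q+Ax^{q^2}=0$ for some matrix $R$. Then $z=(x,x^q)$ satisfies $z^q=Jz$, where $J=\left(\begin{smallmatrix}0&I\\-A^{-1}&-A^{-1}R\end{smallmatrix}\right)$. Solutions of such a system which are independent over $\KK$ are independent over $\LL$. Four of them would form an invertible matrix $F$ with $(\det F)^{q-1}=\det J=-1/\beta$. This contradicts the condition on the norm.
\end{itemize}
So $M_2\geq2m-3$.
\end{proof}

For a single small value of $r$, the usual union bound gives many more cases of equality.

\begin{proposition}
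Suppose that $mk(n-k)\geq n^2$ and $1\leq r<k$. If the remainder $\varrho$ of $mr(n-k)$ modulo $n$ is at least $m^2r^2/4$, then for every $q$ some $[n,k]$ code has $M_r=S_r$.
\end{proposition}

\begin{proof}
Put $w=\lfloor mr(n-k)/n\rfloor$, and note that $r\leq w<mr\leq\varrho<n$. At most $\gb nw_q\gb wr_Q$ subspaces of $\LL^n$ have dimension $r$ and weight at most $w$. Each lies in a uniformly random $[n,k]$ code with probability at most $Q^{-r(n-k)}$. Since $\gb ab_q<4q^{b(a-b)}$, the expected number of such subcodes is less than
\[
16\,q^{-\varrho+w(mr-w)-mr^2}\leq16\,q^{-mr^2}\leq1 .
\]
So some code has $M_r\geq w+1\geq S_r$, and Theorem \ref{thm:main} gives equality.
\end{proof}

We do not know whether each $S_r$ is attained for all inner parameters with $n>m\geq5$, nor for which of these parameters optimal codes exist.

\begin{example}
Take $q=2$, $m=4$ and $[n,k]=[8,4]$, so that $(S_1,\dots,S_4)=(3,5,7,8)$. Optimal codes exist by Theorem \ref{thm:exist}. By Remark \ref{rem:rec} and \eqref{eq:inv}, they all have
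\[
(A^1_3,A^1_4)=(A^3_7,A^3_8)=(255,\,4114),\qquad (A^2_5,A^2_6,A^2_7,A^2_8)=(255,\,9010,\,40800,\,20096).
\]
The totals are $\gb41_{16}=4369$ and $\gb42_{16}=70161$. In each list the first entry is odd, and the entry $j$ places further is divisible by $2^j$.
\end{example}

\end{document}
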